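\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Heig}{\mathcal{H}^{\rm eig}_{W,L}}
\newcommand{\Hsp}{\mathcal{H}^{\rm sp}_{W,L}}
\newcommand{\Hdir}{\mathcal{H}^{\rm dir}_{W,L}}
\newcommand{\eps}{\varepsilon}

\title{Spectral Higher-Order Neural Networks Approximate\\ at the Optimal Rate with Eigenvalues Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spectral higher-order neural networks (\textsc{shonn}s) couple neurons three at a time and need no activation function. Peri, Carletti, Fanelli and Febbe proved that they are universal when the width is unbounded and the eigenvectors of the linear transfers are trained. Here we remove both requirements and determine the approximation error. For almost every initialization, with all eigenvectors frozen, a \textsc{shonn} of any width $W\ge n+m$ and depth $L\ge C\log W$ approximates every $s$-smooth map from a cube of $\R^n$ to $\R^m$ with uniform error $O((WL)^{-2s/n})$. This is optimal up to a constant factor, even if the linear eigenvectors are trained. Unconstrained triadic networks have the optimal rate $(W^3L^2)^{-s/n}$. At equal depth and parameter count, the spectral parametrization therefore loses only a constant factor.
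\end{abstract}

\section{Introduction}

Networks whose neurons multiply their inputs date from the 1980s \cite{giles}. Their main drawback is size, since a layer of $W$ neurons with triadic couplings has order $W^3$ weights. Peri, Carletti, Fanelli and Febbe \cite{peri} lowered this count to order $W^2$ by means of the spectral parametrization of \cite{giambagli}. Each weight becomes a difference of eigenvalues times an eigenvector entry, and the triadic eigenvectors stay at their initial values. The main theorem of \cite{peri} states that the resulting \textit{Spectral Higher-Order Neural Networks} (\textsc{shonn}s) are dense in the continuous functions on a compact set. Its proof tunes the eigenvectors of the linear transfers and stores every monomial in a neuron of its own, so the width diverges as the error decreases. No rate is given. A later study \cite{peri2} observed on parity tasks that wide \textsc{shonn}s reach the polynomial degree permitted by their depth.

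More is known for networks with a pointwise activation. For $n$ inputs and $m$ outputs, width $n+m$ is universal with ReLU \cite{hanin}, and in some dimensions it cannot be lowered \cite{chu}. For the square activation, which is the closest relative of a triadic layer, Kidger and Lyons \cite{kidger} proved universality at width $n+m+1$, without a rate. Yarotsky \cite{yarotsky} found that very deep ReLU networks converge with twice the classical exponent. This led to the rate $(WL)^{-2s/n}$ for sufficiently wide ReLU networks \cite{yz,lu,siegel,yang}, recently sharpened by a logarithmic factor \cite{nagler}. Near the minimal width, the rate $L^{-1/n}$ in $L^p$ is obtained in \cite{hernandez}. The doubled exponent also occurs for circuits with absolute value gates \cite{vegner}. These rates rely on non-polynomial gates and on free weights. In a separate line of work, tuning only the normalization layers of a random network was shown to reproduce smaller target networks \cite{giannou}.

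The aim of this work is to replace the density theorem of \cite{peri} by matching upper and lower bounds on the error. The upper bound holds at every width from $n+m$ on, and it uses the eigenvalues only.

We first describe the model and the results, and discuss their scope. The Methods section contains the formal statement and its proof. Networks trained in direct space are treated in the Appendix.

\section{Results}

\subsection{Higher-Order Layers and Training Regimes}

A spectral triadic layer maps $z\in\R^N$ to $y\in\R^K$ by
\begin{equation}\label{eq:layer}
y_k=\sum_{i=0}^N\big(\lambda_i^{\rm (in)}-\lambda_k^{\rm (out)}\big)\phi_{ki}z_i+\sum_{1\le i\le j\le N}\big(\tilde\lambda_{ij}^{\rm (in)}-\tilde\lambda_k^{\rm (out)}\big)\tilde\phi_{kij}z_iz_j .
\end{equation}
Here $z_0=1$ is the bias neuron, which is not counted in the width. A network of width $W$ and depth $L\ge2$ is a composition $\R^n\to\R^W\to\dots\to\R^W\to\R^m$ of $L$ such layers, each with its own parameters. The eigenvalues $\lambda,\tilde\lambda$ are always trained. The treatment of the eigenvectors defines three nested hypothesis spaces:
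\begin{itemize}
\item $\Heig$, where both $\phi$ and $\tilde\phi$ are frozen;
\item $\Hsp$, where only $\tilde\phi$ is frozen, as in \cite{peri};
\item $\Hdir$, where nothing is frozen, so that a layer is any map of degree at most two.
\end{itemize}
A statement holds for \emph{generic} frozen data if it holds outside the zero set of a nonzero polynomial in these data. The polynomial depends only on the architecture, and not on the target. Such a statement holds almost surely under any initialization that has a density.

Fix a closed cube $X\subset\R^n$ and write $s=r+\sigma$, with $r\ge0$ an integer and $0<\sigma\le1$. Let $\mathcal F_s$ consist of the $C^r$ maps $\R^n\to\R^m$ whose partial derivatives of order at most $r$ are bounded by one, those of order $r$ being $\sigma$-H\"older with constant one. The worst-case error of a hypothesis space is
\[
\E(\mathcal H)=\sup_{f\in\mathcal F_s}\ \inf_{h\in\mathcal H}\ \max_{x\in X}|f(x)-h(x)|_\infty .
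\]
Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $n,m,s$ and $X$.

\subsection{Narrow Triadic \textsc{mlp}s}

For generic frozen data, Theorem~\ref{th:main} below gives
\begin{equation}\label{eq:narrow}
\E(\mathcal H^{\rm eig}_{n+m,L})\asymp L^{-2s/n}.
\end{equation}
The hypothesis spaces are invariant under scalar multiplication, and the multiples of $\mathcal F_s$ are dense in the continuous maps on any compact set. Thus \eqref{eq:narrow} implies universality at width $n+m$ with no trained eigenvector. In the regime of \cite{peri} genericity is not needed: one nonzero entry of $\tilde\phi$ per layer is enough.

To guarantee accuracy $\eps$ on $\mathcal F_s$, the construction of \cite{peri} needs degree of order $\eps^{-1/s}$. Its width and depth are then both of order $\eps^{-n/s}$, and it has order $\eps^{-3n/s}$ trainable parameters. By \eqref{eq:narrow}, order $\eps^{-n/(2s)}$ eigenvalues suffice. For scalar targets the width $n+1$ is within one neuron of the least possible, because no triadic network of width below $n$ is universal (Appendix~\ref{app:width}).

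\subsection{Wide Triadic \textsc{mlp}s}

More generally, for generic frozen data, all $W\ge n+m$ and all $L\ge C\log W$, we prove
\begin{equation}\label{eq:wide}
\E(\Heig)\asymp\E(\Hsp)\asymp(WL)^{-2s/n},\qquad \E(\Hdir)\asymp(W^3L^2)^{-s/n}.
\end{equation}
If $P$ is the number of trainable parameters, all three errors have order $(PL)^{-s/n}$. Training the eigenvectors therefore brings no gain in rate at a given depth and parameter budget.

A depth of order $\log W$ is necessary for \eqref{eq:wide}, since the error is always at least $c2^{-sL}$. This second barrier is also reached. With generic frozen data and enough neurons, the eigenvalues alone represent every polynomial map of degree $2^L$. This proves that the degree bound observed in \cite{peri2} is attainable.

\section{Discussion}

Freezing the triadic eigenvectors was proposed in \cite{peri} as a way to save parameters. Our results show that all eigenvectors can be frozen, and that the remaining parameters are as efficient as unconstrained weights, up to a constant. Wide and narrow networks achieve this for different reasons. In a wide network, the triadic eigenvalues are numerous enough to act as a dense weight matrix on a fixed fraction of the neurons. In a narrow one, the neuron that accumulates the output can serve at the same time as working memory.

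The results concern expressivity only. The constructions use large eigenvalues specified to high precision, and they say nothing about gradient descent. Two ranges are left open. We do not treat the widths $n\le W<n+m$. For depths below $C\log W$ we determine in general only the order of the exponent of the error.

\section{Methods}

\subsection{Expressiveness under Eigenvalue Training}

\begin{theorem}\label{th:main}
Let $n,m\ge1$, let $s>0$, and let $X\subset\R^n$ be a cube. There are $c,C>0$ such that the following hold for all $W\ge n+m$ and $L\ge2$.
\begin{enumerate}
\item[(a)] For generic frozen data, $\E(\Heig)\le C\big[(WL)^{-2s/n}+2^{-cL}\big]$.
\item[(b)] For all frozen data, $\E(\Heig)\ge\E(\Hsp)\ge c\big[(WL)^{-2s/n}+2^{-sL}\big]$.
\item[(c)] If $\tilde\phi\ne0$ in every layer, then $\E(\Hsp)\le CL^{-2s/n}$.
\item[(d)] If $W\ge m\binom{n+2^{L-1}}{n}$, then for generic frozen data $\Heig$ is the space of all polynomial maps $\R^n\to\R^m$ of degree at most $2^L$.
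\end{enumerate}
\end{theorem}

The strategy is easiest to see for a Lipschitz function of one variable. To describe it within $T^{-2}$ takes order $T^2$ digits in a fixed base $\beta$. Arrange them in a square table and store row $a$ in the expansion of one angle $\theta_a$. The entry $(a,b)$ can then be read from $\cos(\beta^b\theta_a)$. Both $a\mapsto\theta_a$ and $b\mapsto\beta^b$ are interpolated by polynomials of degree $O(T)$, and the cosine takes $O(T)$ angle doublings. Section~\ref{sec:approx} builds a polynomial approximant on this idea. Sections~\ref{sec:wide} and~\ref{sec:narrow} evaluate it in wide and in narrow networks, and Section~\ref{sec:end} concludes the proof.

In the constructions with frozen data we set the output eigenvalues to zero. A layer then reads
\begin{equation}\label{eq:columns}
z\mapsto\lambda_0\phi_0+\sum_{i\ge1}\lambda_iz_i\,\phi_i+\sum_{i\le j}\tilde\lambda_{ij}z_iz_j\,\tilde\phi_{ij},
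\end{equation}
with column vectors $\phi_i,\tilde\phi_{ij}\in\R^K$. Consecutive layers \emph{attain} a map if it is a limit, uniformly on compact sets, of maps they realize. Composition is continuous for this convergence, so attained maps can be composed. To bound $\E$ from above it suffices to attain a good approximant.

Genericity is always checked in the same way. A matrix whose entries are rational functions of the frozen data has full rank generically, as soon as it is defined and has full rank in one example.

\subsection{A Polynomial Approximant}\label{sec:approx}

Extracting digits from a real weight is a known device, used with multiplication gates in \cite{koiran} and for approximation in \cite{yarotsky}. Periodic functions serve this purpose in \cite{yz}, and a multiscale expansion removes logarithmic losses in \cite{siegel}. We need a polynomial version with a specific algebraic form.

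A \emph{chain of length $k$} is a composition of at most $k$ univariate polynomials of degree at most three.

\begin{lemma}\label{lem:chains}{\bf Cosine and rounding.}
\begin{enumerate}
\item[(i)] For $R\ge1$ and $0<\delta<1$ there is a chain $\mathsf c$ of length $\ell=O(\log(2R/\delta))$ with $|\mathsf c|\le1$ and $|\mathsf c-\cos|\le\delta$ on $[-R,R]$. It satisfies $|\mathsf c(t)|\le(2+2|t|)^{2^\ell}$ on $\R$.
\item[(ii)] For $k\ge1$ there is a chain $\mathsf r_k:[0,1]\to[0,1]$ of length $5k$ that sends every $u$ with $|u-\frac12|\ge2^{-k}$ to within $2^{-2^k}$ of the endpoint nearest to $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N=2^k\ge R$. Apply $t\mapsto1-t^2/(2N^2)$ and then $k$ times $u\mapsto2u^2-1$. On $[-R,R]$ the result is $\cos(2N\arcsin(t/2N))$. Since $|\arcsin v-v|\le|v|^3$ for $|v|\le\frac12$, the error is at most $R^3/(4N^2)$, which is below $\delta$ for some $k=O(\log(2R/\delta))$. Each step at most squares the quantity $2\max(1,|u|)$, and this gives the global bound.

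(ii) Iterate $\mathsf r(u)=3u^2-2u^3$. This map commutes with $u\mapsto1-u$ and satisfies $0\le\mathsf r(u)\le u$ on $[0,\frac12]$. It sends $v=\frac12-u$ to $\frac32v-2v^3$, which is at least $\frac54v$ for $0\le v\le\frac13$. Starting from $u\le\frac12-2^{-k}$, we thus have $u\le\frac16$ after $4k$ steps. As $3\mathsf r(u)\le(3u)^2$, another $k$ steps suffice.
\end{proof}

Let $D,T\ge1$ be integers. In the applications, $T$ measures the depth and $D$ the number of coefficients used per layer. Let $J$ be the least positive integer with $2^{nJ}\ge DT^2$, and put $\omega_j=2^{-(J-j)/2}$. An \emph{address polynomial} is a sum of $O(J)$ chains of length $O(J)$, each evaluated at one coordinate of $x$.

\begin{lemma}\label{lem:approx}{\bf The approximant.}
Each component $f$ of a map in $\mathcal F_s$ lies within $C(DT^2)^{-s/n}$, uniformly on $X$, of a sum of $O(1)$ polynomials of the form
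\begin{equation}\label{eq:form}
\Big(\prod_{i=1}^n\rho_i(x_i)\Big)\sum_{j=0}^J\pi_j(x)\,\mathsf c_j\Big(\Theta_j\big(\hat a_j(x)\big)\,\Xi_j\big(\hat b_j(x)\big)\Big).
\end{equation}
Here $\hat a_j,\hat b_j$ are address polynomials, and $\pi_j$ is a product of $O(1)$ address polynomials. The $\rho_i$ are chains of length $O(T+J)$, and $\mathsf c_j$ is a chain of length $O(T\omega_j+J)$. The univariate polynomials $\Theta_j$ and $\Xi_j$ have degrees $O(DT\omega_j)$ and $O(T\omega_j)$, respectively.
\end{lemma}

\begin{proof}
Chains absorb affine changes of variable, so we may take $X=[0,\frac12]^n$ and $f$ of H\"older norm $O(1)$. Put $\delta=2^{-Js}\le(DT^2)^{-s/n}$.

\emph{Step 1: multiscale expansion.} On $[0,1)^n$ let $\xi_j=2^jx-\lfloor2^jx\rfloor$. For a dyadic cube $Q$ of side $2^{-j}$, let $P_Q$ be the Taylor polynomial of $f$ of degree $r$ at the lower corner of $Q$. For a polynomial $g$ of degree at most $r$, let $\|g\|_Q$ be the largest modulus of its coefficients in the variable $\xi_j$.

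We have $|f-P_Q|\le C2^{-js}$ on $Q$. If $Q^*$ is the parent of $Q$, equivalence of norms gives $\|g\|_Q\le C\|g\|_{Q^*}$ and $\|P_Q-P_{Q^*}\|_Q\le C2^{-js}$. Hence there is a constant $\gamma\ge1$ such that
\[
\|P_{Q^*}-g\|_{Q^*}\le2^{-(j-1)s}\quad\Longrightarrow\quad\|P_Q-g\|_Q\le\gamma2^{-js},
\]
and such that $\|P_Q\|_Q\le\gamma$ when $j=0$.

Starting from $g_{-1}=0$, we build piecewise polynomials $g_j$ with $\|P_Q-g_j\|_Q\le2^{-js}$ on every cube of side $2^{-j}$. On such a cube,
\[
P_Q-g_{j-1}=\gamma2^{-js}\sum_{|\alpha|\le r}t_\alpha(Q)\,\xi_j^\alpha,\qquad|t_\alpha(Q)|\le1 .
\]
It suffices to define $g_j-g_{j-1}$ by the same sum, with each $t_\alpha(Q)$ replaced by any number within $1/\gamma$ of it. At the end, $|f-g_J|\le C\delta$.

\emph{Step 2: storing the coefficients.} Let $B_j\ge1$ be the least power of two with $DB_j^2\ge2^{nj}$, and let $A_j=2^{nj}/B_j$. Since $2^{nJ}\le2^nDT^2$,
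\[
B_j-1=O(T\omega_j),\qquad A_j\le\sqrt{D2^{nj}}=O(DT\omega_j).
\]
A cube of side $2^{-j}$ is specified by $nj$ binary digits of $x$. Split these digits into the binary expansions of two integers $0\le a_j(x)<A_j$ and $0\le b_j(x)<B_j$. Fix $j$ and $\alpha$, and write $t_{ab}$ for $t_\alpha(Q)$ accordingly. With $\beta=\lceil2\pi\gamma\rceil$, set
\[
\theta_a=2\pi\sum_{b<B_j}\Big\lfloor\frac{\beta\arccos t_{ab}}{2\pi}\Big\rfloor\beta^{-b-1}\in[0,2\pi].
\]
Modulo $2\pi$, the number $\beta^b\theta_a$ is within $2\pi/\beta$ of $\arccos t_{ab}$. Thus $\cos(\beta^b\theta_a)$ is an admissible replacement for $t_{ab}$. Let $\Theta_{j\alpha}$ and $\Xi_j$ be the Lagrange interpolants of $a\mapsto\theta_a$ and $b\mapsto\beta^b$. Then
\begin{equation}\label{eq:ideal}
g_J=\gamma\sum_{|\alpha|\le r}\sum_{j=0}^J2^{-js}\,\xi_j^\alpha\cos\big(\Theta_{j\alpha}(a_j)\,\Xi_j(b_j)\big).
\end{equation}
A Lagrange basis polynomial for the nodes $0,\dots,A-1$ and its derivative are bounded by $A^A$ on $[0,A-1]$. Since $A_j,B_j\le2^{nJ}$, the polynomials $\Theta_{j\alpha},\Xi_j$ and their derivatives are bounded by $2^{2^{CJ}}$ on $[0,A_j-1]$ and $[0,B_j-1]$, respectively.

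\emph{Step 3: polynomial digits.} Let $\Omega=\{t\in[0,1]:\operatorname{dist}(2^Jt,\mathbb Z)\ge\frac18\}$. For $t\in\Omega$ and $1\le i\le J$ we have $|\sin(2^i\pi t)|\ge2^{-J-1}$, and the $i$-th binary digit of $t$ is one exactly when this sine is negative. Approximate the sine on $[0,1]$ within $2^{-J-2}$ by a chain $\mathsf s_i$ with values in $[-1,1]$, using Lemma~\ref{lem:chains}(i). For $k\ge J+3$, the chain $\mathsf r_k((1-\mathsf s_i)/2)$ maps $[0,1]$ into itself, and on $\Omega$ it is within $2^{-2^k}$ of the digit.

The quantities $a_j,b_j,\xi_j$ are affine in $x$ and its digits. Replacing the digits by these chains gives address polynomials $\hat a_j,\hat b_j,\hat\xi_j$. On all of $[0,1]^n$ they satisfy
\[
0\le\hat a_j\le A_j-1,\qquad0\le\hat b_j\le B_j-1,\qquad|\hat\xi_j|_\infty\le2^J.
\]
Take $k$ to be a large constant multiple of $J$. By the bounds of Step 2, on $\Omega^n$ the replacement changes each $\xi_j^\alpha$, and the argument of each cosine in \eqref{eq:ideal}, by at most $\delta$. Next replace the cosines at level $j$ by the chain $\mathsf c_j$ of Lemma~\ref{lem:chains}(i) with $R=2\pi\beta^{B_j}+1$ and accuracy $\delta$. Its length is $O(B_j+J)$. Since $\sum_j2^{-js}=O(1)$, the resulting polynomial $\hat g$ satisfies
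\begin{equation}\label{eq:goodbad}
|\hat g-f|\le C\delta\ \text{ on }\Omega^n,\qquad|\hat g-f|\le2^{2^{C(T+J)}}\ \text{ on }[0,1]^n.
\end{equation}
The second estimate uses the global bound in Lemma~\ref{lem:chains}(i).

\emph{Step 4: covering the gaps.} Let $h=2^{-J-1}$. For $e\in\{0,1\}^n$, let $\hat g_e$ be the polynomial just constructed for the function $f(\cdot-he)$. Take $\mathsf c$ with $R=2^{J+1}\pi$ and accuracy $\frac15$, and for $k'\ge2$ put
\[
\chi_0(t)=\mathsf r_{k'}\Big(\frac{1-\mathsf c(2^{J+1}\pi t)}2\Big),\qquad\chi_1=1-\chi_0 .
\]
Let $t\in[0,\frac12]$. If $t\notin\Omega$, then $\cos(2^{J+1}\pi t)>1/\sqrt2$, so the argument of $\mathsf r_{k'}$ is at most $\frac14$ and $\chi_0(t)\le2^{-2^{k'}}$. Likewise $\chi_1(t)\le2^{-2^{k'}}$ if $t+h\notin\Omega$. Define
\[
p(x)=\sum_{e\in\{0,1\}^n}\Big(\prod_{i=1}^n\chi_{e_i}(x_i)\Big)\hat g_e(x+he).
\]
On $X$ the weights are nonnegative and sum to one. The weight of $e$ is at most $2^{-2^{k'}}$ unless $x+he\in\Omega^n$. If $k'$ is a large constant multiple of $T+J$, then \eqref{eq:goodbad} gives $|p-f|\le C\delta$ on $X$. Each pair $(e,\alpha)$ contributes one term of the form \eqref{eq:form}.
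\end{proof}

\subsection{Evaluation in Wide Networks}\label{sec:wide}

A \emph{round of width $V$} is a map between spaces of dimension at most $V$ that is affine in the coordinates and their squares. We show that two layers with frozen eigenvectors perform an arbitrary round.

\begin{lemma}\label{lem:round}{\bf Triadic eigenvalues act as dense weights.}
Let $W\ge8$ and $K\le W$. For $z\in\R^N$, let $\zeta(z)\in\R^d$ list the numbers $z_j$ and $z_j^2$ for $1\le j\le\min(N,\lfloor W/8\rfloor)$. For generic frozen data, two layers $\R^N\to\R^W\to\R^K$ attain every map $z\mapsto b+M\zeta(z)$ with $b\in\R^K$ and $M\in\R^{K\times d}$.
\end{lemma}

\begin{proof}
Let $u=\phi_0$ be the bias column of the first layer. Let $G$ be the $W\times d$ matrix of its columns $\phi_j,\tilde\phi_{jj}$ that correspond to the entries of $\zeta$. By \eqref{eq:columns}, this layer realizes $z\mapsto u+\eps G\zeta(z)$ for every $\eps$. The second layer realizes every map $q_\mu(v)=\sum_{i\le j}\mu_{ij}v_iv_j\tilde\phi'_{ij}$, where $\tilde\phi'$ is its frozen tensor. We claim that the linear map
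\begin{equation}\label{eq:jet}
\mu\mapsto\big(q_\mu(u),\ \mathrm dq_\mu(u)\,G\big)\in\R^K\times\R^{K\times d}
\end{equation}
is generically onto. One example suffices.

Let $I$ be the set of the first $\lceil W/2\rceil$ hidden neurons. At least $2d$ neurons lie outside $I$. Let $u$ be the indicator vector of $I$. Let the rows $G_j$ of $G$ vanish for $j\in I$, and let each unit row vector occur at least twice among the other rows.
\begin{itemize}
\item A pair $i,j\in I$ contributes $\mu_{ij}(\tilde\phi'_{ij},0)$ to \eqref{eq:jet}. There are $|I|(|I|+1)/2\ge K$ such pairs, and we choose their columns to span $\R^K$.
\item A pair $i\in I$, $j\notin I$ contributes $\mu_{ij}(0,\tilde\phi'_{ij}G_j)$. Each unit row vector equals $G_j$ for at least $2|I|\ge K$ such pairs, and we again choose their columns to span $\R^K$.
\end{itemize}
With these choices \eqref{eq:jet} is onto, which proves the claim.

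For generic data, choose $\mu$ and $\mu'$ with images $(0,M)$ and $(b,0)$. Then
\[
q_{\mu'+\mu/\eps}\big(u+\eps G\zeta(z)\big)=b+M\zeta(z)+O_z(\eps),
\]
where the remainder tends to zero uniformly on compact sets.
\end{proof}

\begin{lemma}\label{lem:schedule}{\bf Counting rounds.}
There is an integer $C_1=O(1)$ such that, for all integers $V,T\ge1$ and $D=V^2$, the $m$ approximants of Lemma~\ref{lem:approx} are computed together by at most $C_1(T+\log_22V)$ rounds of width $C_1V$.
\end{lemma}

\begin{proof}
By polarization, two rounds of width $O(V)$ compute $V$ products of affine functions of $O(V)$ stored values, while keeping those values. A chain therefore takes width $O(1)$ and a number of rounds proportional to its length. By Horner's rule, $\Xi_j$ takes width $O(1)$ and $O(1+T\omega_j)$ rounds.

For $\Theta_j$ we use the splitting of Paterson and Stockmeyer \cite{paterson}. Write a polynomial of degree $A$ as
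\[
\Theta(t)=\sum_{\ell}\sum_{0\le i,k<V}c_{\ell ik}\,t^{\ell V^2+iV+k}.
\]
Repeated doubling gives all $t^k$ and $t^{iV}$ with $i,k\le V$ in $O(\log2V)$ rounds. Start from $u_i=0$. For decreasing $\ell$, perform simultaneously for all $i<V$ the update
\begin{equation}\label{eq:horner}
u_i\leftarrow t^{V^2}u_i+\sum_kc_{\ell ik}t^k .
\end{equation}
At the end $\Theta(t)=\sum_it^{iV}u_i$. This takes width $O(V)$ and $O(\log2V+A/V^2)$ rounds.

If $T>V$, then $J=O(\log2T)$. We treat the levels $j$ of \eqref{eq:form} one after another, keeping $x$ and the partial sum. Level $j$ takes $O(T\omega_j+J^2)$ rounds. The total is $O(T+J^3)=O(T)$.

If $T\le V$, then $J=O(\log2V)$, and we treat the levels in parallel. The address polynomials contain $O(J^2)=O(V)$ chains, which run side by side in $O(J)$ rounds. We evaluate $\Theta_j$ with $V_j=\lceil V\omega_j^{1/3}\rceil$ in place of $V$. This takes $O(T+\log2V)$ rounds, and $\sum_jV_j=O(V+J)=O(V)$. The $\Xi_j$, the $\mathsf c_j$ and the products take width $O(J)$ and $O(T+J)$ rounds.

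In both cases the factors $\rho_i$ add $O(T+J)$ rounds. There are only $O(1)$ expressions \eqref{eq:form} to evaluate.
\end{proof}

\subsection{Evaluation in Narrow Networks}\label{sec:narrow}

We now work on $\R^{n+1}$, with coordinates $(x,y)$. The input is kept in $x$ and a partial sum in $y$, so no neuron is free for intermediate results.

Let $\mathcal G_\tau$ be the closure, under uniform convergence on compact sets, of the compositions of affine maps of $\R^{n+1}$ with at most $\tau$ \emph{squarings} $(x,y)\mapsto(x,y^2)$. Then $\mathcal G_\tau\circ\mathcal G_{\tau'}\subset\mathcal G_{\tau+\tau'}$. For a polynomial $p(x)$ define
\[
S_p(x,y)=(x,y+p(x)),\qquad\kappa(p)=\inf\{\tau:S_p\in\mathcal G_\tau\}.
\]
Affine polynomials have cost zero. Composing these maps and rescaling $y$ gives $\kappa(ap+bq)\le\kappa(p)+\kappa(q)$ for real $a,b$. A bound on $\kappa$ passes to locally uniform limits. Taking difference quotients, we obtain for every family $p_t(x)$ that is polynomial in $(t,x)$
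\begin{equation}\label{eq:derivative}
\kappa(\partial_tp_t|_{t=0})\le2\sup_t\kappa(p_t).
\end{equation}

\begin{lemma}\label{lem:product}{\bf Products.}
We have $\kappa(pq)\le4\kappa(p)+4\kappa(q)+2$. For univariate $g$, we have $\kappa(g(x_1))\le2\deg g$.
\end{lemma}

\begin{proof}
The update
\[
y\mapsto\eps^{-2}\big[(1+\eps p+\tfrac12\eps^2y)^2-1-2\eps p\big]
\]
tends to $y+p^2$ as $\eps\to0$. Hence $\kappa(p^2)\le2\kappa(p)+1$, and polarization gives the first claim.

For affine $\ell(x)$, the update $y\mapsto[(\ell+\eps y)^2-\ell^2]/(2\eps)$ shows that $(x,y)\mapsto(x,\ell y)$ belongs to $\mathcal G_2$. Take $\ell=1+\eta x_1$ with $\eta\ne0$, and expand $g(x_1)$ in powers of $\ell$. Horner's rule produces $y\mapsto\ell^{\deg g}y+g(x_1)$ with $\deg g$ such multiplications. Now let $\eta\to0$.
\end{proof}

Applied along a chain, these rules would give a cost exponential in its length. The next lemma gives a linear cost. The idea is to compute reversibly, perturb slightly, and undo the computation. Related devices appear in reversible computation \cite{bennett}, in algebraic programs with few registers \cite{benor,bringmann}, and in degenerations of plane automorphisms \cite{edo}.

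\begin{lemma}\label{lem:compose}{\bf Composition without a spare neuron.}
For univariate polynomials $g_1,\dots,g_k$ and any polynomial $p(x)$,
\[
\kappa(g_k\circ\dots\circ g_1\circ p)\le176\,\tau+20,\qquad\text{where }\ \tau=\kappa(p)+2\sum_j\deg g_j .
\]
\end{lemma}

\begin{proof}
All maps in this proof fix $x_2,\dots,x_n$. For $\eta\ne0$, let $H_j(x_1,y)=(y,\eta x_1+g_j(y))$. This is an invertible linear map followed by $S_{g_j(x_1)}$. Put
\[
\Psi=H_k\circ\dots\circ H_1\circ S_p .
\]
By Lemma~\ref{lem:product}, $\Psi$ and $\Psi^{-1}$ are polynomial maps in $\mathcal G_\tau$. Let $U$ and $Y$ be the $x_1$- and $y$-components of $\Psi$. Its Jacobian $\Delta=\partial_1U\,\partial_yY-\partial_yU\,\partial_1Y$ is a nonzero constant. As $\eta\to0$, the polynomial $Y(x,0)$ tends to $g_k\circ\dots\circ g_1\circ p$. It therefore suffices to prove $\kappa(Y(x,0))\le176\tau+20$.

\emph{Step 1: derivatives in $x_1$.} Let $\alpha,\beta$ be affine functions, and consider the affine maps
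\[
F_\eps(x_1,y)=(x_1+\eps\alpha,\ y+\eps\beta),\qquad Z_\eps(x,y)=(x,\eps y).
\]
The map $\Psi^{-1}F_\eps\Psi$ is polynomial in $(\eps,x,y)$, and it is the identity at $\eps=0$. By the formula for the inverse of a $2\times2$ matrix, the $y$-component of its $\eps$-derivative at $\eps=0$ is
\[
v=\Delta^{-1}\big[(\beta\circ\Psi)\,\partial_1U-(\alpha\circ\Psi)\,\partial_1Y\big].
\]
It follows that
\[
Z_\eps^{-1}\Psi^{-1}F_\eps\Psi Z_\eps(x,y)\longrightarrow(x,\ y+v(x,0))\qquad(\eps\to0),
\]
uniformly on compact sets. Thus $\kappa(v(x,0))\le2\tau$. The choices $(\alpha,\beta)=(0,1)$ and $(\alpha,\beta)=(y,0)$ give
\begin{equation}\label{eq:dx}
\kappa\big(\partial_1H(x,0)\big)\le2\tau\qquad\text{for }H\in\{U,Y^2\}.
\end{equation}

\emph{Step 2: derivatives in $y$.} For affine $\ell(x)$, Step 1 applies equally to $\Psi\circ S_\ell$, with the same $\tau$. Hence $\kappa(\partial_1[H(x,\ell(x))])\le2\tau$. Take $\ell=t$ and $\ell=tx_1$, and use \eqref{eq:derivative}. With $w(x)=\partial_yH(x,0)$, we find that $\partial_1w$ and $\partial_1(x_1w)$ both have cost at most $4\tau$. Since $w=\partial_1(x_1w)-x_1\partial_1w$, Lemma~\ref{lem:product} gives
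\begin{equation}\label{eq:dy}
\kappa\big(\partial_yH(x,0)\big)\le20\tau+2\qquad\text{for }H\in\{U,Y^2\}.
\end{equation}

\emph{Step 3: the value.} We have the identity
\[
2\Delta\,Y=\partial_1U\,\partial_y(Y^2)-\partial_yU\,\partial_1(Y^2).
\]
At $y=0$, each of the two products costs at most $88\tau+10$, by \eqref{eq:dx}, \eqref{eq:dy} and Lemma~\ref{lem:product}. As $\Delta$ is a nonzero constant, the claim follows.
\end{proof}

Now take $D=1$ in Lemma~\ref{lem:approx}, so that $J=O(\log2T)$. By Lemma~\ref{lem:compose} and subadditivity, an address polynomial costs $O(J^2)$. The $j$-th summand of \eqref{eq:form} arises from address polynomials by $O(1)$ uses of Lemmas~\ref{lem:product} and~\ref{lem:compose}, so it costs $O(T\omega_j+J^2)$. We sum over $j$ and then multiply by the $n$ factors $\rho_i$, each of cost $O(T+J)$. The approximant $p$ thus satisfies
\begin{equation}\label{eq:cost}
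\kappa(p)=O(T+J^3)=O(T),\qquad\max_X|f-p|\le CT^{-2s/n}.
\end{equation}
It remains to obtain affine maps and squarings from spectral layers, with no increase in width.

\begin{lemma}\label{lem:affine}{\bf Affine maps.}
For generic frozen data, $4W^2+1$ consecutive layers $\R^W\to\R^W$ attain every affine map.
\end{lemma}

\begin{proof}
We first show that $2W^2$ layers attain every linear map. With the bias and the triadic part switched off, a layer is $z\mapsto\phi\Lambda z$, where $\phi$ is a frozen square matrix and $\Lambda$ is any diagonal matrix. Group the layers into $W$ blocks of $W$ pairs. In block $k$, a pair with frozen matrices $\phi,\phi'$ realizes $\psi\Lambda$ for every diagonal $\Lambda$, where
\[
\psi=\phi'\operatorname{diag}\Big(\frac{(\phi'^{-1}e_k)_i}{(\phi e_k)_i}\Big)\phi,\qquad\psi e_k=e_k .
\]
Let $\psi_1,\dots,\psi_W$ be these matrices in block $k$. Define
\[
v_j=e_k^\top\psi_{j-1}\cdots\psi_1,\qquad\Gamma_k=\psi_W\cdots\psi_1,\qquad u_k=(\Gamma_{k-1}\cdots\Gamma_1)^{-1}e_k .
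\]
Generically, all the $\psi_j$ are defined and invertible, the rows $v_1,\dots,v_W$ form a basis in each block, and $u_1,\dots,u_W$ form a basis. For an example, note that any invertible $\psi$ fixing $e_k$ arises from an invertible $\phi$ with no zero entry and $\phi'=\psi\phi^{-1}$. Take for $\psi_1,\dots,\psi_{W-1}$ the matrices $I+e_ke_i^\top$ with $i\ne k$, and choose $\psi_W$ so that $\Gamma_k=I$. All the conditions then hold.

Use $\Lambda=I+t_je_ke_k^\top$ in the $j$-th pair. Since $v_je_k=1$, block $k$ realizes
\[
\Gamma_k(I+t_We_kv_W)\cdots(I+t_1e_kv_1)=\Gamma_k\Big(I+e_k\sum_jc_jv_j\Big),\qquad c_j=t_j\prod_{i>j}(1+t_i).
\]
A dense set of vectors $(c_j)$ occurs, by the choice $t_j=c_j/(1+\sum_{i>j}c_i)$. So the block attains $\Gamma_k(I+e_kw)$ for every row vector $w$. The blocks together attain
\[
\Gamma_W\cdots\Gamma_1\,(I+u_Ww_W)\cdots(I+u_1w_1)
\]
for arbitrary rows $w_k$. In the basis $(u_k)$, the $k$-th factor overwrites the $k$-th coordinate with any linear form of the current coordinates. These operations produce every matrix $M$ with nonzero leading principal minors. Indeed, once the first $k-1$ coordinates of $z$ have been replaced by those of $Mz$, the state still determines $z$ linearly. Such matrices are dense, so all linear maps are attained.

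Finally, place a layer $z\mapsto\phi z+\lambda_0\phi_0$ between two arbitrary linear maps $A$ and $B$. Generically $\phi$ is invertible and $\phi_0\ne0$. To obtain $Mz+b=A(\phi Bz+\lambda_0\phi_0)$, choose $\lambda_0$ and an invertible $A$ with $\lambda_0A\phi_0=b$, and put $B=\phi^{-1}A^{-1}M$.
\end{proof}

\begin{lemma}\label{lem:square}{\bf Squarings.}
Suppose that the frozen data are generic, or that $\phi$ is trained and $\tilde\phi\ne0$. Then one layer $\R^W\to\R^W$, placed between two arbitrary affine maps, attains the map that squares one coordinate and fixes the others.
\end{lemma}

\begin{proof}
In the first case, the layer realizes $z\mapsto\sum_{1\le i<W}z_i\phi_i+z_W^2\tilde\phi_{WW}$, and these $W$ columns are generically independent.

In the second case, choose a column $\tilde\phi_{ij}\ne0$ and complete it to a basis. In that basis the layer can output $z_iz_j$ together with any $W-1$ linear forms. This settles the case $i=j$. If $i\ne j$, precompose with the invertible substitution $z_i=u_j+\eps u_i$, $z_l=u_l$ for $l\ne i$. The layer can then output $u_j^2+\eps u_iu_j$ and all $u_l$ with $l\ne j$. Let $\eps\to0$.
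\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:end}

We impose the generic conditions of Lemmas~\ref{lem:round}, \ref{lem:affine} and~\ref{lem:square} on every run of consecutive layers to which they apply. We also require the matrix $(\phi_{ki})_{i\ge1}$ of every layer to have full rank. These finitely many conditions do not involve the target. For bounded $L$, the upper bounds hold with the zero network, so in (a) and (c) we may assume that $L$ is large.

\paragraph{Part (a) for $W\ge8C_1$.} Take
\[
T=\lfloor L/(8C_1)\rfloor,\qquad V=\min\{\lfloor W/(8C_1)\rfloor,\,2^T\}.
\]
By Lemma~\ref{lem:schedule}, the approximant with $D=V^2$ needs at most $3C_1T\le\lfloor L/2\rfloor$ rounds of width at most $\lfloor W/8\rfloor$. Pad with identity rounds to reach $\lfloor L/2\rfloor$, and attain each round by Lemma~\ref{lem:round}. If $L$ is odd, let the last layer be a surjective linear map, and include a right inverse of it in the preceding pair. The error is at most
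\[
C(VT)^{-2s/n}\le C'\big[(WL)^{-2s/n}+2^{-cL}\big].
\]

\paragraph{Part (a) for $n+m\le W<8C_1$, and part (c).} Let $p_1,\dots,p_m$ be the approximants in \eqref{eq:cost}. Start from $(x,0)\in\R^W$ and, for each $k$, apply $S_{p_k}$ to $x$ and the coordinate $n+k$. This is a limit of compositions of $O(T)$ squarings separated by affine maps.

Each squaring takes one layer, by Lemma~\ref{lem:square}. Each affine map takes $4W^2+1=O(1)$ layers in (a), by Lemma~\ref{lem:affine}, and one layer in (c). So we can choose $T\asymp L$. Let the first layer be an injective linear map, the last a surjective one, and any surplus layers invertible ones. The adjacent affine maps compensate for these. The network attains $(p_1,\dots,p_m)$, and the error is $O(L^{-2s/n})$. This proves (c). It also completes (a), since there $W=O(1)$.

\paragraph{Part (b).} We use the standard count of sign patterns, as in \cite{goldberg,yarotsky}. Warren's theorem \cite{warren} states that $S\ge P$ real polynomials of degree at most $d$ in $P$ variables take at most $(4edS/P)^P$ sign patterns in $\{\pm1\}^S$.

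Regard the linear weights and the triadic eigenvalues as $P=O(W^2L)$ free variables. Each layer is linear in its own variables and quadratic in its input. Hence the output at a fixed $x$ has degree less than $2^L$ in the variables. For fixed variables, it has degree at most $2^L$ in $x$.

Divide $X$ into $S=N^n$ equal cubes, and place a rescaled smooth bump of arbitrary sign in each. This gives maps in $\mathcal F_s$ whose first components take any prescribed values $\pm c_0N^{-s}$ at the centres, with $c_0>0$ independent of $N$. Suppose that $\E(\Hsp)<c_0N^{-s}$. Then the first output of the network takes all $2^S$ sign patterns at the centres.

If $u=S/P\ge1$, Warren's theorem gives $2^u\le4e2^Lu$, and so $u\le2L+8$. Alternating the signs along one row of centres forces $N-1$ zeros on a line. Therefore
\[
N^n\le P(2L+8)\qquad\text{and}\qquad N\le2^L+1 .
\]
Choosing the least $N$ that violates one of these inequalities, we obtain
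\begin{equation}\label{eq:lower}
\E(\Hsp)\ge c\max\{(PL)^{-s/n},\,2^{-sL}\}.
\end{equation}

\paragraph{Part (d).} Every network has degree at most $2^L$. Set all the eigenvalues in \eqref{eq:columns} to one in the first $L-1$ layers. The output depends linearly on the eigenvalues of the last layer. We must show that this linear map is generically onto the polynomial maps of degree at most $2^L$, and one example suffices.

The frozen data of the first $L-1$ layers now act as ordinary weights. As in \cite[Appendix A]{peri}, choose them so that hidden layer $\ell$ contains $m$ copies of all monomials of degree at most $2^\ell$. In the last layer, give the column $e_k$ to every pair of neurons in the $k$-th copy. Every monomial of degree at most $2^L$ is a product of two monomials of degree at most $2^{L-1}$. It can therefore be produced separately in each output. This completes the proof of Theorem~\ref{th:main}. \qed

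\appendix

\section{The Optimal Rate in Direct Space}

\begin{theorem}
For all $W\ge n+m$ and $L\ge2$,
\[
c\big[(W^3L^2)^{-s/n}+2^{-sL}\big]\le\E(\Hdir)\le C\big[(W^3L^2)^{-s/n}+2^{-cL}\big].
\]
\end{theorem}

\begin{proof}
The proof of \eqref{eq:lower} applies with $P=O(W^3L)$ and gives the lower bound. For bounded $W$, the upper bound follows from Theorem~\ref{th:main}(c).

For large $W$, repeat Lemma~\ref{lem:schedule} with $D=V^3$ and with arbitrary quadratic layers in place of rounds. Write $\Theta(t)=\sum c_{\ell ik'k}\,t^{\ell V^3+iV^2+k'V+k}$, where $0\le i,k',k<V$. Compute the powers $t^k,t^{kV},t^{kV^2}$ for $k\le V$ by doubling, and replace \eqref{eq:horner} by
\[
u_i\leftarrow t^{V^3}u_i+\sum_{k',k}c_{\ell ik'k}\,t^{k'V}t^k .
\]
This is a single quadratic layer of width $O(V)$, and at the end $\Theta(t)=\sum_it^{iV^2}u_i$. Degree $A$ thus takes $O(\log2V+A/V^3)$ layers. Both schedules of Lemma~\ref{lem:schedule} remain valid, because $\deg\Theta_j/V^3=O(T\omega_j)$ and $\deg\Theta_j/V_j^3=O(T)$.

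We obtain error $O((V^3T^2)^{-s/n})$ with width $O(V)$ and depth $O(T+\log2V)$. Choose $T\asymp L$ and $V\asymp\min(W,2^T)$ as in Section~\ref{sec:end}.
\end{proof}

\section{Widths below the Input Dimension}\label{app:width}

Let $W<n$, let $a$ be the centre of $X$, and let $g:\R^n\to\R^W$ be the first layer of a network $h\in\Hdir$ with scalar output. The kernel of $\mathrm dg(a)$ contains a unit vector $v$. Since $g$ is quadratic, $g(a+tv)=g(a-tv)$ for all $t$, and the same holds for $h$.

Consider $f(x)=\sum_i(x_i-a_i)^{2i-1}$. For every unit vector $v$, the polynomial $t\mapsto f(a+tv)$ is odd and nonzero. If $t_0$ is half the side of $X$, it follows that
\[
\max_X|f-h|\ \ge\ \min_{|v|=1}\ \max_{|t|\le t_0}|f(a+tv)| .
\]
The right side is positive by compactness, and it does not depend on $h$ or $L$. Hence no width below $n$ is universal.

\end{document}
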